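# Sampled Fictitious Play Settles on Pure Equilibria of Regular Identical-Payoff Games: The Exact Range of Nondecreasing Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampled fictitious play in finite games with identical payoffs. The algorithm is known to approach the set of mixed-strategy equilibria when its sample sizes $k_t$ grow. We determine when it produces a pure solution in regular games, a class that contains almost every game with identical payoffs. Assume that $k_t$ is nondecreasing and that ties are broken without reference to the past. We prove that play is almost surely eventually constant at a strict equilibrium, in every regular game and from every initial profile, if and only if $k_t\to\infty$ and $\liminf k_t/(t^2\log t)=0$. For regular games and $k_t=\lceil Bt^\beta\rceil$ with $0<\beta<2$, we also prove a stretched-exponential tail bound on the settling time. After a small random separable perturbation of the objective, the convergence results apply to any optimization problem over a product of finite sets.

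## 1 Introduction

This paper concerns the use of sampled fictitious play on the discrete optimization problem

$$\max\{u(y): y\in\mathcal Y=\mathcal Y^1\times\cdots\times\mathcal Y^n\},\tag{1}$$

where each $\mathcal Y^i$ is finite. The variables are treated as players with the common payoff $u$. At iteration $t$, a sample of $k_t$ profiles is drawn from the players' empirical frequencies, and all players simultaneously choose best replies to it.

Lambert, Epelman and Smith (2005, Theorem 5) proved that if $k_t=\lceil Bt^\beta\rceil$ with $B>0$ and $\beta>1/2$, then the frequencies almost surely approach the set of Nash equilibria. As they point out, this falls short of what (1) requires. The limit may be mixed, and a mixed profile is not a feasible solution. Their theorem also gives no rate of convergence.

We make two contributions. First, we consider *regular* games, which include almost all games with identical payoffs, and nondecreasing sample sizes. We show that the unmodified algorithm almost surely settles on a strict pure equilibrium in every such game exactly when

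$$k_t\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{k_t}{t^2\log t}=0.\tag{2}$$

For $k_t=\lceil Bt^\beta\rceil$ this is the range $0<\beta\le2$, so samples can be too large as well as too small. Second, for regular games and $0<\beta<2$, we show that the settling time has finite moments of all orders. The expected distance of the frequencies from their limit is then $O(1/t)$.

Convergence to the equilibrium *set* is well understood. Monderer and Shapley (1996) proved it for exact fictitious play. The theorem of Leslie and Collins (2006) yields it for sampled play whenever $k_t\to\infty$, and we use this fact without claiming it as new. Swenson, Kar and Xavier (2017) obtained it with one sample per iteration by averaging payoff estimates over time.

The results on *pure* limits that we know of concern other processes. Kaniovski and Young (1995) proved convergence to a point near a stable equilibrium for fictitious play with sampling and other perturbations in $2\times2$ games. Swenson and Poor (2019) proved convergence to a neighborhood of a pure equilibrium for smooth fictitious play in almost all potential games with two actions per player. Swenson, Murray and Kar (2018) showed that continuous-time best-response dynamics in regular potential games converge to a pure equilibrium from almost every initial point. Pure equilibria can also be obtained by changing the algorithm, as in Marden, Arslan and Shamma (2009) and Kiatsupaibul et al. (2024).

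The usual tool for excluding an unstable limit is the theorem of Pemantle (1990), which requires a fixed smooth mean vector field. Here the field changes with $t$, has slope of order $\sqrt{k_t}$, and becomes discontinuous in the limit. We keep Pemantle's general plan of establishing a uniformly positive chance of escape, but need different estimates. The source of the instability is a Hessian with zero trace, as in Hofbauer and Hopkins (2005). Our comparison of two runs of the algorithm is related in spirit to the saddle-point argument of Jin et al. (2017).

Section 2 gives definitions and preliminary results. Section 3 proves the main convergence result, Theorem 9. Section 4 shows that (2) is necessary and that regularity cannot simply be dropped. Section 5 bounds the settling time and returns to problem (1).

## 2 Regular Games and Sampled Fictitious Play

Let $\Gamma$ be the game with strategy sets $\mathcal Y^i$ and common payoff $u$. Let $\Delta$ be the product of the players' simplices, viewed as a subset of the Euclidean space $\prod_i\mathbb R^{\mathcal Y^i}$. Pure profiles are identified with the vertices of $\Delta$, and $u$ is extended multilinearly. From now on, *mixed* means not pure. We write $Y\sim f$ if the components $Y^i$ are independent with distributions $f^i$.

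Let $U(f)$ be the vector with entries $u(a,f^{-i})$ for $a\in\mathcal Y^i$ and $1\le i\le n$. It is the gradient of $u$, and $U(f)=\mathbb E\,U(Y)$ for $Y\sim f$. The equilibria of $\Gamma$ are the zeros of the continuous nonnegative function

$$\operatorname{gap}(f)=\max_{y\in\mathcal Y}\langle U(f),y-f\rangle .$$

**Sampled Fictitious Play Algorithm**

*Initialization:* Choose $y(1)\in\mathcal Y$ and put $f(1)=y(1)$.

*Iteration $t\ge1$:* Draw independent $Y_1,\dots,Y_{k_t}\sim f(t)$ and put $\bar U_t=k_t^{-1}\sum_jU(Y_j)$. Choose a *reply* $y(t+1)$ maximizing $\langle\bar U_t,y\rangle$ over $\mathcal Y$; this separates into one maximization per player. Put

$$f(t+1)=f(t)+\frac{y(t+1)-f(t)}{t+1}.$$

Throughout, $(k_t)$ is a deterministic nondecreasing sequence of positive integers. Ties are broken by a fixed rule that uses only the current sample and, possibly, fresh independent randomization. Play *settles* on $y^*$ if $y(t)=y^*$ for all large $t$.

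The letters $c,C$ denote positive constants whose values may change between occurrences. Let $\mathcal F_t$ be the history before the sample of iteration $t$ is drawn, and let $e_t=\|\bar U_t-U(f(t))\|$ be the *sampling error*. Hoeffding's inequality gives

$$\mathbb P(e_t\ge x\mid\mathcal F_t)\le Ce^{-ck_tx^2}.\tag{3}$$

Hence $\mathbb E[\exp(\sqrt{k_t}\,e_t)\mid\mathcal F_t]\le C_0$ for a constant $C_0\geq 1$. Iterating this bound gives, for $\varepsilon\ge k_t^{-1/2}$,

$$\mathbb P(e_t+\dots+e_{t+j-1}>x\varepsilon\mid\mathcal F_t)\le C_0^{\,j}e^{-x}.\tag{4}$$

Let $p$ be an equilibrium with supports $S^i$, and put $S=\prod_iS^i$. Let $W$ be the space of vectors $h$ such that each $h^i$ is supported on $S^i$ and has coordinate sum zero. Let $\Pi$ be the orthogonal projection onto $W$, and define

$$g(f)=\Pi U(f),\qquad H=Dg(p)|_W .$$

Then $g(p)=0$, and $H$ is the symmetric Hessian of $u$ on the face spanned by $S$. The equilibrium $p$ is *regular* if $H$ is invertible and

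$$u(a,p^{-i})<u(p)\quad\text{for all } i \text{ and all } a\notin S^i.$$

For pure $p$, this says that $p$ is a strict equilibrium. A game is *regular* if all its equilibria are. Swenson, Murray and Kar (2020) show that this agrees with the standard notion going back to Harsanyi (1973), and that almost every game with identical payoffs is regular.

A regular equilibrium is isolated. Indeed, nearby equilibria have the same supports, so they are zeros of $g$ in $p+W$, and $H$ is invertible. In particular, a regular game has finitely many equilibria.

The next three statements are proved in the appendix. The first follows from Leslie and Collins (2006). The second is a variant of the genericity theorem just cited. The third spares us any smoothness assumption on $(k_t)$.

**Proposition 1** *If $k_t\to\infty$, then almost surely every accumulation point of $(f(t))$ is an equilibrium.*

**Proposition 2** *For every $u$ and almost every $w\in\prod_i\mathbb R^{\mathcal Y^i}$, the game with common payoff $u_w(y)=u(y)+\sum_iw^i(y^i)$ is regular.*

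**Lemma 3** *Assume (2), and write $T'=\lceil4T^{1+k_T^{-1/4}}\rceil$. There is a sequence of integers $T\to\infty$ along which $k_{T'}\le30k_T$ and $k_T=o(T^2\log T)$.*

## 3 Convergence to a Pure Equilibrium

Until Theorem 9, fix a regular mixed equilibrium $p$, and put

$$V_\delta=\{f\in\Delta:\|f-p\|\le\delta\},\qquad Z(\delta,r)=\{f\in V_\delta:\|g(f)\|\le r\}.$$

We show that a path which stays in $V_\delta$ is confined to a much smaller set $Z(\delta,r)$, and then that sampling noise expels it from that set. The radius $\delta_0$ below depends only on $\Gamma$ and $p$, and will be reduced finitely many times. All other radii $\delta$ are at most $\delta_0/2$.

### 3.1 Belief Paths Near a Mixed Equilibrium

Since $p$ lies in the relative interior of its face,

$$\phi(x):=\max_{y\in S}\langle x,y-p\rangle\ge c\|x\|\qquad(x\in W).\tag{5}$$

The diagonal blocks of $H$, one for each player, vanish. Thus $H$ has trace zero and, being invertible, has a positive eigenvalue. The function $f\mapsto\langle f-p,H(f-p)\rangle$ is therefore positive somewhere on the face. It is affine in each $f^i$, so it is positive at some vertex $y^\circ\in S$. Fix

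$$v=y^\circ-p,\qquad\omega=\langle v,Hv\rangle>0.$$

The strict inequalities in the definition of regularity give a $\kappa>0$ and a neighborhood of $p$ on which the following holds.

> **(S)** If the sampling error is at most $\kappa$, the reply lies in $S$ and maximizes $\langle\Pi\bar U,y\rangle$ over $y\in S$.

Write $g_t=g(f(t))$ and $q_t=\langle g_t,H^{-1}g_t\rangle$. Clearly

$$\|g_{t+1}-g_t\|\le C_1/t,\qquad|q_t|\le C\|g_t\|^2.\tag{6}$$

We claim that, for $\delta_0$ small and $f(t)\in V_{\delta_0}$,

$$q_{t+1}-q_t\ge\frac{c_0\|g_t\|-C(e_t+1/t)}{t+1}.\tag{7}$$

If $e_t\le\kappa$, then $y(t+1)-p\in W$, and Taylor's formula gives

$$(t+1)(g_{t+1}-g_t)=H(y(t+1)-p)+O(\delta_0+1/t).$$

Hence

$$(t+1)(q_{t+1}-q_t)=2\langle g_t,y(t+1)-p\rangle+O(\delta_0\|g_t\|+1/t).$$

By (S), the inner product is at least $\phi(g_t)-Ce_t$, so (7) follows from (5). If $e_t>\kappa$, then (7) holds after enlarging $C$, since $g_t$ and $(t+1)(q_{t+1}-q_t)$ are bounded.

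**Lemma 4** *For every $\theta>0$ there is an $R$ with the following property. Let $T$ be large and $\varepsilon\ge\max\{k_T^{-1/2},\theta\log T/T\}$. Outside an event of conditional probability at most $e^{-\varepsilon T}$ given $\mathcal F_T$, we have $\|g_t\|\le R\varepsilon$ for every $t\ge2T$ such that $f(s)\in V_{\delta_0}$ whenever $|s-t|\le t/2$.*

**Proof:** Note that $\varepsilon t\ge\theta\log t$ for $t\ge T$. By (4), if $M=M(\theta)$ is large, the inequalities

$$\sum_{|s-t|\le j}e_s\le M\varepsilon j\qquad(t\ge2T,\ \ \varepsilon t\le j\le t/2)$$

all hold except with conditional probability at most $\sum_{t\ge2T}\sum_{j\ge\varepsilon t}e^{-Mj/2}\le e^{-\varepsilon T}$. Assume that they hold. Fix $t$ as in the statement, and put $A_j=\sum_{|s-t|\le j}\|g_s\|$.

For $\varepsilon t\le j\le t/2-1$, summing (7) and using (6) gives

$$C(A_{j+1}-A_j)^2\ge q_{t+j+1}-q_{t-j-1}\ge\frac{c_0}{2t}(A_j-M'\varepsilon j),$$

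where only $M'$ depends on $M$. Consequently,

$$A_j\ge2M'\varepsilon j\quad\Longrightarrow\quad A_{j+1}-A_j\ge c_1\sqrt{A_j/t}.\tag{8}$$

Put $\rho=\min\{c_1^2/9,C_1\}$. This constant does not depend on $\theta$ and is unaffected by reducing $\delta_0$.

Suppose that $\|g_t\|>R\varepsilon$, and let $j_0=\lfloor R\varepsilon t/(4C_1)\rfloor$. Since $\|g_t\|\le C\delta_0$, we have $j_0\le t/2$. For $R$ large, we also have $j_0\ge\varepsilon t\max\{1,2M'/\rho\}$. By (6), $\|g_s\|\ge R\varepsilon/2$ for $|s-t|\le j_0$, so

$$A_{j_0}\ge R\varepsilon j_0\ge\rho j_0^2/t.$$

If $j_0\le j\le t/2-1$ and $A_j\ge\rho j^2/t$, then (8) applies and yields

$$A_{j+1}\ge\rho(j^2+3j)/t\ge\rho(j+1)^2/t.$$

By induction, $A_{\lfloor t/2\rfloor}\ge\rho t/9$. But $A_{\lfloor t/2\rfloor}\le C\delta_0t$, which is a contradiction for small $\delta_0$. ■

### 3.2 Sampled Best Replies

Let $P_{k,f}$ denote the law of one iteration with $k$ draws from $f$, and let $b_k(f)\in\Delta$ be the expected reply.

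**Lemma 5** *For all large $k$, all $f\in V_{\delta_0}$ and all $y\in S$,*

$$P_{k,f}(\text{the reply is }y)\ge\exp\{-C(1+k\|g(f)\|^2)\}.$$

**Proof:** Put $z=\Pi y$. Then $\langle z,y-y'\rangle\ge1$ for all $y'\in S\setminus\{y\}$. So there is an $r>0$ such that $y$ uniquely maximizes $\langle x,\cdot\rangle$ on $S$ whenever $\lambda>0$ and $\|x-\lambda z\|\le r\lambda$.

Take $\lambda=A(\|g(f)\|+k^{-1/2})$ and $h=\lambda H^{-1}z$. Then

$$\|g(f+h)-\lambda z\|\le\lambda(1/A+C\delta_0+C\lambda).$$

Choose $A$ large, then $\delta_0$ small and $k$ large. The point $f+h$ then lies in $\Delta$ and in the neighborhood where (S) holds. Under $P_{k,f+h}$, the sampling error is at most $Ck^{-1/2}\le C\lambda/A$ with probability at least $1/2$. On that event the reply is $y$.

The likelihood ratio of $P_{k,f+h}$ to $P_{k,f}$ has second moment

$$\prod_i\Big(1+\sum_{a\in S^i}\frac{h^i(a)^2}{f^i(a)}\Big)^k\le e^{Ck\lambda^2}.$$

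By the Cauchy–Schwarz inequality, the probability in the statement is at least $\frac14e^{-Ck\lambda^2}$. ■

The next lemma shows that the expected reply pushes two nearby beliefs apart when their difference lies in a suitable cone. For a symmetric bilinear form $Q$, we write $Q(h)=Q(h,h)$.

**Lemma 6** *(a) For large $k$, the map $b_k$ is $C\sqrt k$-Lipschitz on $V_{\delta_0}$.*

*(b) For every $R$ there are $\delta,c,C>0$ and a symmetric bilinear form $Q$, with $Q(v)=\omega$, such that the following holds for large $k$. If $f,f'\in Z(\delta,R/\sqrt k)$ and $h=f-f'$ satisfies $Q(h)\ge0$, then*

$$\sqrt k\,\|h\|\le C,\qquad Q\big(h,b_k(f)-b_k(f')\big)\ge c\sqrt k\,\|h\|^2 .$$

**Proof:** The map $b_k$ is polynomial, and we differentiate it along the affine hull of $\Delta$. For $w\in W$ define the score

$$\ell_w(y)=\sum_{i:\,y^i\in S^i}\frac{w^i(y^i)}{f^i(y^i)}.$$

For $Y\sim f$ we have $\mathbb E\,\ell_w(Y)=0$ and $\mathbb E[g(Y)\ell_w(Y)]=Dg(f)w$. Since $H$ is invertible, the covariance $\Sigma$ of $g(Y)$ for $Y\sim p$ is therefore nonsingular on $W$. In particular, for distinct $a,a'\in S^i$, the variance of $u(a,Y^{-i})-u(a',Y^{-i})$ is bounded away from zero for $f\in V_{\delta_0}$.

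*Part (a).* Let $\dot\mu$ be the derivative of the law of one draw in a direction $h$. It has total mass zero and total variation at most $C\|h\|$. By the product rule, $Db_k(f)h$ is a sum of $k$ terms. In the $j$th term, the $j$th draw is integrated against $\dot\mu$ and the other draws have law $f$. A realization of the other draws contributes nothing unless the $j$th draw can affect the reply.

Except with probability $Ce^{-ck}$, the other draws ensure a sampling error of at most $\kappa$, whatever the $j$th draw is. In that case the reply lies in $S$. It can then depend on the $j$th draw only if, for some $i$ and distinct $a,a'\in S^i$,

$$\Big|\sum_{l\ne j}\big(u(a,Y_l^{-i})-u(a',Y_l^{-i})\big)\Big|\le C.$$

By the Berry–Esseen theorem, this has probability at most $C/\sqrt k$. Thus $\|Db_k(f)\|\le C\sqrt k$, which proves (a). The same argument bounds the coordinates of $Db_k(f)h$ outside the supports $S^i$ by $Cke^{-ck}\|h\|$.

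*Limits of the derivative.* Consider a sequence along which

$$k\to\infty,\qquad f\to p,\qquad\sqrt k\,g(f)\to z,\qquad k^{-1/2}Db_k(f)\to J.$$

By the preceding bounds, $\|J\|\le C$ and the range of $J$ lies in $W$. For $w\in W$,

$$k^{-1/2}Db_k(f)w=\mathbb E\Big[(\text{reply})\cdot k^{-1/2}\sum_j\ell_w(Y_j)\Big].$$

By the central limit theorem for bounded triangular arrays, $k^{-1/2}\sum_j(g(Y_j),\ell_w(Y_j))$ converges in law to $(z+\xi,\zeta)$. Here $(\xi,\zeta)$ is centered Gaussian, $\operatorname{Cov}\xi=\Sigma$, and $\mathbb E[\xi\zeta]=Hw$.

For almost every $x\in W$, the maximizer in (5) is unique, locally constant, and equal to $p+\nabla\phi(x)$. The replies are bounded, and the normalized scores have bounded second moments. By (S) and uniform integrability,

$$Jw=\mathbb E[\nabla\phi(z+\xi)\,\zeta]=\mathbb E\big[\nabla\phi(z+\xi)\langle\Sigma^{-1}Hw,\xi\rangle\big]=\nabla^2\Psi(z)Hw,$$

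where $\Psi(z)=\mathbb E\,\phi(z+\xi)$. The last equality follows by differentiating the Gaussian density. (The function $\Psi$ is the usual random-utility potential; see Hofbauer and Sandholm, 2002.)

The Hessian of $\Psi$ is positive definite. Indeed, for $x\neq0$, the distributional derivative $\partial_x^2\phi$ is a nonnegative measure by convexity. It is nonzero because $\phi(x)+\phi(-x)>2\phi(0)$. Its convolution with a positive density is therefore positive. By continuity, for each $R_1$ there is a $c_2>0$ such that

$$\langle Hw,Jw\rangle\ge c_2\|w\|^2\qquad(w\in W,\ \|z\|\le R_1).\tag{9}$$

*Part (b).* Define $Q$ by

$$Q(h)=\langle\Pi h,H\Pi h\rangle-A\|h-\Pi h\|^2.$$

If $Q(h)\ge0$, then $\|h-\Pi h\|\le CA^{-1/2}\|h\|$. For all large $A$ and small $\delta$, it follows that $\|g(f)-g(f')\|\ge c\|h\|$, with $c$ independent of $A$ and $\delta$. This gives $\sqrt k\|h\|\le C$. It also shows that the segment from $f'$ to $f$ lies in $Z(\delta,R_1/\sqrt k)$, with $R_1$ independent of $A$ and $\delta$.

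For any limit $J$ as above with $\|z\|\le R_1$, and for $Q(h)\ge0$, inequality (9) gives

$$Q(h,Jh)=\langle H\Pi h,Jh\rangle\ge c_2\|\Pi h\|^2-C\|h\|\,\|h-\Pi h\|\ge\tfrac12c_2\|h\|^2,$$

once $A$ is fixed sufficiently large. By compactness, for small $\delta$ and large $k$,

$$Q(h,Db_k(\tilde f)h)\ge\tfrac14c_2\sqrt k\|h\|^2$$

for all such $h$ and all $\tilde f\in Z(\delta,R_1/\sqrt k)$. Integrating along the segment completes the proof. ■

### 3.3 Escape and Settling

**Lemma 7** *For every $R$ there are $\delta,c,\Lambda>0$ with the following property. Let $k$ and $s/\sqrt k$ be sufficiently large, put $s'=\lceil s^{1+\Lambda/\sqrt k}\rceil$, and suppose that $k\le k_t\le30k$ for $s\le t\le s'$. Then*

$$\mathbb P\big(f(t)\in Z(\delta,R/\sqrt k)\text{ for all }s\le t\le s'\mid\mathcal F_s\big)\le1-c.$$

**Proof:** Take $\delta$ and $Q$ from Lemma 6 with $6R$ in place of $R$, and write $Z=Z(\delta,R/\sqrt k)$. Given $\mathcal F_s$, run two independent continuations $f(t)$ and $f'(t)$. The probability that both stay in $Z$ is the square of the probability in the statement. It therefore suffices to bound from below the probability that at least one leaves. Put

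$$D_t=t(f(t)-f'(t)),\quad\gamma_t=\frac{\sqrt k}{t},\quad X_t=\gamma_tQ(D_t),\quad r_t=\gamma_t\|D_t\|.$$

Then $D_s=0$, and $d_t=D_{t+1}-D_t=y(t+1)-y'(t+1)$ is bounded.

*Step 1: a large value of $X_t$ tends to grow.* Suppose that both copies are in $Z$ at time $t$ and that $X_t\ge K\ge1$. Lemma 6(b) gives

$$r_t\le C,\qquad\mathbb E_t\,Q(D_t,d_t)\ge c\gamma_t\|D_t\|^2,$$

where $\mathbb E_t$ conditions on both histories. Also $\gamma_tX_t\le Cr_t^2$, so $\gamma_t\le Cr_t^2/K$. The identity

$$X_{t+1}-X_t=\gamma_{t+1}\big(2Q(D_t,d_t)+Q(d_t)-Q(D_t)/t\big)$$

now gives

$$|X_{t+1}-X_t|\le Cr_t,\qquad\mathbb E_t(X_{t+1}-X_t)\ge\big(c-C/K-C/\sqrt k\big)r_t^2,$$

with constants independent of $K$. For $x>0$ and $|z|\le x/2$, we have $(x+z)^{-1}\le x^{-1}-zx^{-2}+2z^2x^{-3}$. Fixing $K$ large and taking $k$ large, we conclude that $X_{t+1}\ge X_t/2$ and

$$\mathbb E_t\frac1{X_{t+1}}\le\frac1{X_t}-\frac{cr_t^2}{X_t^2}\le\frac{e^{-c_3\gamma_t}}{X_t}.\tag{10}$$

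*Step 2: the noise makes $X_t$ large.* Let $m=\lfloor\eta s/\sqrt k\rfloor$, where $\eta\in(0,1)$ will be small. Let $\mathcal A$ be the event that a copy is outside $Z$ at some time in $[s,s+m]$, or that $X_{s+m}\ge4K$.

Let $\nu$ be the point mass at $y^\circ$ minus the law of $Y\sim p$. This signed measure is supported on $S$, has total mass zero, and has first moment $v$. Define a law $\tilde{\mathbb P}$ for the next $m$ pairs of replies by adding $\lambda m^{-1/2}\nu$ to the conditional law of the first copy's reply, as long as both copies have stayed in $Z$. By Lemma 5, every reply in $S$ has probability bounded below on $Z$. So for fixed $\lambda$ and large $m$, the law $\tilde{\mathbb P}$ is well defined, and

$$\mathbb E\big[(d\tilde{\mathbb P}/d\mathbb P)^2\big]\le(1+C\lambda^2/m)^m\le e^{C\lambda^2}.$$

Under $\tilde{\mathbb P}$, Doob's inequality bounds the martingale part of $D$ by $C\sqrt m$ throughout $[s,s+m]$, with probability at least $1/2$. Suppose that this happens and that neither copy leaves $Z$. By Lemma 6(a), the drift at time $t$ is $\lambda m^{-1/2}v+O(\gamma_t\|D_t\|)$. Therefore

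$$\|D_{s+j}-j\lambda m^{-1/2}v\|\le C\sqrt m+C\eta\max_{l\le m}\|D_{s+l}\|\qquad(j\le m).$$

For small $\eta$ and $\lambda\geq1$, this gives $D_{s+m}=\lambda\sqrt m\,(v+O(\eta+1/\lambda))$. Moreover $m\gamma_{s+m}\ge\eta/4$. Fixing $\eta$ small and then $\lambda$ large, we get

$$X_{s+m}\ge\omega\lambda^2\eta/8\ge4K.$$

Thus $\tilde{\mathbb P}(\mathcal A)\ge1/2$, and Cauchy–Schwarz gives $\mathbb P(\mathcal A)\ge\frac14e^{-C\lambda^2}$.

*Step 3: one copy leaves.* Suppose that $X_{s+m}\ge4K$. Stop at the first time from $s+m$ onward at which a copy is outside $Z$, or $X_t<K$, or $t=s'$. By (10), the stopped process

$$X_t^{-1}\exp\Big(c_3\sum_{l=s+m}^{t-1}\gamma_l\Big)$$

is a positive supermartingale with initial value at most $1/(4K)$. So the probability of stopping with $X_t<K$ is at most $1/4$.

If we stop at $s'$ with both copies in $Z$ and $X_{s'}\ge K$, then $X_{s'}\le C/\gamma_{s'}\le Cs^2$. The sum in the exponent is then at least $\Lambda\log s-1$. This outcome has probability at most $Cs^{2-c_3\Lambda}$, which is below $1/4$ for $\Lambda=3/c_3$ and large $s$.

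Hence, given $\mathcal A$, some copy leaves $Z$ by time $s'$ with probability at least $1/2$. ■

**Proposition 8** *Under (2), $\mathbb P(f(t)\to p)=0$.*

**Proof:** Let $\mathcal S_T$ be the event that $f(t)\in V_\delta$ for all $t\ge T$. We will find $\delta,c>0$ and a deterministic sequence $T\to\infty$ along which

$$\mathbb P(\mathcal S_T\mid\mathcal F_T)\le1-c.\tag{11}$$

Since $\mathcal S_{T_0}\subseteq\mathcal S_T$ for $T\ge T_0$, Lévy's zero–one law then gives $\mathbb P(\mathcal S_{T_0})=0$ for every $T_0$. This proves the proposition.

Take the sequence from Lemma 3 and write $k=k_T$. Then $k\le k_t\le30k$ on $[T,T']$, and $T'\ge4T$. Along a subsequence, one of two cases holds.

*Case 1: $T/\sqrt k\ge\theta\log T$ for a fixed $\theta>0$.* Apply Lemma 4 with $\varepsilon=k^{-1/2}$, and take $\delta$ from Lemma 7 for the resulting $R$. Outside an event of conditional probability at most $T^{-\theta}$, the event $\mathcal S_T$ implies $f(t)\in Z(\delta,R/\sqrt k)$ for all $t\ge2T$. Lemma 7 applies with $s=2T$, because $s'\le T'$ for large $k$. This gives (11).

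*Case 2: $T/\sqrt k=o(\log T)$.* Put $\varepsilon=k^{-1/2}+1/T$, so that $1\le\varepsilon T=o(\log T)$. Fix $M$ with $C_0e^{-M}\le1/3$. Apply (4), and apply Lemma 4 at the larger scale $\log T/T$. Outside an event of conditional probability $o(1)$, the event $\mathcal S_T$ implies

$$\sum_{2T\le t<3T}e_t\le M\varepsilon T,\qquad|q_t|\le\frac{C\log^2T}{T^2}\quad(t\ge2T).\tag{12}$$

Summing (7) then gives $\sum_{2T\le t<3T}\|g_t\|\le C\varepsilon T$. So, for a constant $R_0$, at least half the times $\tau\in[2T,3T)$ are *favorable*, meaning that $f(\tau)\in Z(\delta,R_0\varepsilon)$.

Let $m=\lceil A\varepsilon T\rceil$ and $L=\lceil\log^3T\rceil$, where $A$ is a large constant. An *attempt* from a favorable time $\tau$ lasts $m+L$ iterations. It *succeeds* if its first $m$ replies all equal $y^\circ$ and

$$e_{\tau+m}+\dots+e_{\tau+m+j-1}\le M\varepsilon j\qquad(1\le j\le L).$$

During the first $m$ iterations, $f(t)\in V_{\delta_0}$ and $\|g_t\|\le CA\varepsilon$. By Lemma 5 and (4), the conditional probability of success is at least

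$$\tfrac12\exp(-C_ATk\varepsilon^3)\ge\tfrac12\exp\Big\{-4C_A\Big(\frac T{\sqrt k}+\frac k{T^2}\Big)\Big\}=T^{-o(1)},\tag{13}$$

where $C_A$ depends on $A$. The last step uses $k=o(T^2\log T)$.

We claim that a success is incompatible with $\mathcal S_T$ and (12). Put $\sigma=m/(\tau+m)$, so that $A\varepsilon/4\le\sigma\le A\varepsilon$. After a success, $f(\tau+m)=f(\tau)+\sigma(y^\circ-f(\tau))$, and hence

$$g_{\tau+m}=\sigma\big(Hv+O(\delta+\sigma+R_0/A)\big).$$

For $\delta$ small and $A$ large, this gives $q_{\tau+m}\ge\omega A^2\varepsilon^2/32$. While $q_t\ge q_{\tau+m}$, inequality (6) gives $\|g_t\|\ge cA\varepsilon$. On $\mathcal S_T$, induction using (7) therefore yields

$$q_{\tau+m+j}-q_{\tau+m}\ge\big(cA-C(M+1)\big)\frac{j\varepsilon}T\ge\frac j{T^2}\qquad(j\le L).$$

At $j=L$ this contradicts (12), proving the claim.

Begin an attempt at the first favorable time, and begin each later attempt at the first favorable time after the preceding one ends. These are stopping times. If $\mathcal S_T$ and (12) hold, at least $\lfloor T/(5L)\rfloor$ attempts are made, and all of them fail. By (13), this has conditional probability at most

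$$(1-T^{-o(1)})^{\lfloor T/(5L)\rfloor}=o(1).$$

So (11) holds in this case too. ■

We can now prove the main result.

**Theorem 9** *Let $\Gamma$ be a finite game with identical payoffs, and let the nondecreasing sample sizes satisfy (2). From any initial profile, with probability 1, either play settles on a strict equilibrium, or every accumulation point of $(f(t))$ is a nonregular equilibrium. In particular, if $\Gamma$ is regular, play settles on a strict equilibrium with probability 1.*

**Proof:** By Proposition 1, the accumulation points are almost surely equilibria. They form a connected set, because $(f(t))$ is bounded and its increments tend to zero (see also Lambert, Epelman and Smith, 2005, Lemma 6). Regular equilibria are isolated, so if one accumulation point is regular, then $f(t)$ converges to it. There are at most countably many regular equilibria, and Proposition 8 excludes the mixed ones. It remains to show that convergence to a strict equilibrium $y^*$ almost surely implies settling.

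Let $N_t$ count the times $s\le t$ with $y(s)\ne y^*$. A draw from $f(t)$ differs from $y^*$ with probability at most $nN_t/t$. By strictness, there is a $\rho>0$ such that the reply is $y^*$ whenever fewer than $\rho k_t$ draws differ from $y^*$. Once $\rho k_t\ge2$, Markov's inequality applied to the number of ordered pairs of differing draws gives

$$\mathbb P(y(t+1)\ne y^*\mid\mathcal F_t)\le\frac{k_t^2(nN_t/t)^2}{\rho k_t(\rho k_t-1)}\le C_2\Big(\frac{N_t}t\Big)^2.\tag{14}$$

Fix a large $T$, and stop at the first $t\ge T$ with $C_2N_t/t>1/4$. The stopped process $N_t\prod_{s=T}^{t-1}(1+\frac1{4s})^{-1}$ is a nonnegative supermartingale. So $N_t=O(t^{1/4})$ almost surely on the event that stopping never occurs. On that event the bounds in (14) are summable, and the conditional Borel–Cantelli lemma shows that play settles on $y^*$.

If $f(t)\to y^*$, then $N_t/t\to0$, so this event occurs for some $T$. ■

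## 4 Necessity of the Assumptions

**Theorem 10** *Suppose that the nondecreasing sequence $(k_t)$ violates (2). Then there are a regular game with identical payoffs and an initial profile for which, with positive probability, $(f(t))$ has no pure accumulation point.*

**Proof:** We use $\mathcal Y^i=\{-1,1\}$ and write $x^i$ for the mean of $f^i$. Either $k_t\ge\eta t^2\log t$ for some $\eta>0$ and all large $t$, or $(k_t)$ is bounded.

*Large samples.* We use a many-player version of the miscoordination cycles discussed by Fudenberg and Kreps (1993). Take $n=4m$ with $m\ge2$ and $n\eta\ge64$, and let

$$u(y)=-\sum_{i<j}y^iy^j.$$

We first check regularity. With $\sigma=\sum_jx^j$, we have $\partial u/\partial x^i=x^i-\sigma$. At an equilibrium, a mixing player has $x^i=\sigma$, so $|\sigma|<1$. At a pure equilibrium, $\sigma$ is even and $|\sigma|\le1$, so $\sigma=0$. In both cases, every player using a pure strategy strictly prefers it.

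There cannot be exactly one mixing player, since the other $n-1$ signs would have to sum to zero. With $r\ge2$ mixing players, the Hessian in their coordinates is $I-\mathbf1\mathbf1^{\mathsf T}$, whose eigenvalues are $1$ and $1-r$. Thus the game is regular.

Let $y(1)$ have $m$ entries equal to $1$ and $3m$ entries equal to $-1$. Consider the path $y(t)=(-1)^t\mathbf1$ for $t\ge2$. Along it, for every $i$,

$$(-1)^t\sum_{j\ne i}x^j(t)\ge\frac{2m-2}t\ge\frac n{4t}.$$

Player $i$ plays the sign opposite to that of $\sum_l\sum_{j\ne i}Y_l^j$, a sum of $k_t(n-1)$ independent signs. By Hoeffding's inequality, the probability of leaving the path at a large iteration $t$ is at most

$$n\exp\Big(-\frac{nk_t}{32t^2}\Big)\le\frac n{t^2}.$$

At every iteration, the probability of remaining on the path is positive: it suffices that all draws equal $y(1)$ when $t$ is odd, and $\mathbf1$ when $t$ is even. So the entire path is followed with positive probability, and along it $x(t)\to0$.

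*Bounded samples.* Suppose that $k_t\le k$ for all $t$. Take $n$ even with $k(3/4)^{n-1}\le1/20$. By Proposition 2, there is a regular game with $|u(y)-\prod_iy^i|<1/k$ for all $y$. In this game, player $i$ follows the majority of the $k_t$ signs $\prod_{j\ne i}Y_l^j$ whenever that majority is strict.

Start at a profile with product $-1$. If all draws equal a profile with product $-1$, the reply is its negative, which also has product $-1$. Hence $x(T)=0$ with positive probability for each even $T$.

For fair signs, each of the two strict majorities has probability at least $1/4$. If $\max_j|x^j(t)|\le3/4$, the joint law of player $i$'s signs is within total variation distance $1/20$ of the fair law. Each strict majority then has probability at least $1/5$, so

$$|\mathbb E[y^i(t+1)\mid\mathcal F_t]|\le3/5.$$

For large $T$, Azuma's inequality shows that, with positive conditional probability, the martingale part of $\sum_{s=T+1}^ty^i(s)$ is at most $3t/20$ in absolute value for all $i$ and all $t>T$. If also $x(T)=0$, induction gives $\max_i|x^i(t)|\le3/4$ for all $t\ge T$. ■

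The second alternative in Theorem 9 can occur. Take $u(y)=\prod_iy^i$ with $n=14$, break ties by fair coins, and let $k_t=O(t^3)$. As above, from a profile with product $-1$, we have $x(T)=0$ with positive probability for every even $T$. While $\max_j|x^j(t)|\le t^{-1/3}$, comparison with fair signs gives

$$|\mathbb E[y^i(t+1)\mid\mathcal F_t]|\le k_tt^{-13/3}.$$

For large $T$, these bounds sum to at most $1$ over $t\geq T$. By Azuma's inequality, the martingale parts all stay below $t^{2/3}-1$ in absolute value with positive probability. On that event, induction gives $\max_j|x^j(t)|\le t^{-1/3}$ for all $t\ge T$. The beliefs then converge to the uniform equilibrium, at which $H=0$.

## 5 Sampled Fictitious Play and Optimization

### 5.1 The Settling Time

Let $\tau^*$ be the first time from which play is constant, and let $y^*$ be the profile on which it settles.

**Theorem 11** *Let $\Gamma$ be a regular game with identical payoffs, and let $k_t=\lceil Bt^\beta\rceil$ with $B>0$ and $0<\beta<2$. For every $\alpha$ with $0<\alpha<\frac12\min\{\beta,2-\beta\}$,*

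$$\mathbb P(\tau^*>t)\le\exp(-t^\alpha)\quad\text{for all large }t.$$

*Consequently, $\tau^*$ and the total number of draws made before $\tau^*$ have finite moments of all orders, and $\mathbb E\|f(t)-y^*\|=O(1/t)$.*

**Proof:** Write $V_\delta(p)$ for the closed $\delta$-neighborhood of an equilibrium $p$. Choose $\delta$ so small that these finitely many sets are disjoint and that (S) holds on each. For each mixed $p$, require also that Lemma 7 applies with the constant $R$ given by Lemma 4 for $\theta=1$.

Let $p$ be mixed, let $T$ be large, and put $k=k_T$. The interval $[2T,3T]$ contains at least $c\sqrt k/\log T$ consecutive intervals $[s,s']$ of the kind in Lemma 7. Applying Lemma 4 with $\varepsilon=k^{-1/2}$, and then Lemma 7 on each of these intervals, we obtain

$$\mathbb P\big(f(t)\in V_\delta(p)\text{ for all }T\le t\le5T\big)\le e^{-T/\sqrt k}+e^{-c\sqrt k/\log T}.\tag{15}$$

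By (3), except with probability $C\exp(-cT^{\beta/2})$, we have $e_t\le t^{-\beta/4}$ for all $t\ge T$. Assume this. The expansion used by Monderer and Shapley (1996) gives

$$u(f(t+1))-u(f(t))\ge\frac{\operatorname{gap}(f(t))-Ce_t}{t+1}-\frac C{t^2}.$$

Therefore $\sum_{t\ge T}\operatorname{gap}(f(t))/(t+1)\le C$.

Consider a window $[5^jT,5^{j+1}T]$ during which the path does not stay in a single $V_\delta(p)$. Since the increments are $O(1/t)$, the path is outside all these sets at some time in the window. It is then outside all the sets $V_{\delta/2}(p)$ for at least $c5^jT$ iterations of the window. The gap is bounded below at those iterations, so the window contributes a fixed positive amount to the last sum.

Hence, for a constant $r$ independent of $T$, the path stays in a single $V_\delta(p)$ throughout one of the first $r$ windows. If this $p$ is pure, then (S) and the bound on $e_t$ show that every subsequent reply is $p$, because such replies keep the path in $V_\delta(p)$. The probability that $p$ is mixed is bounded by a sum of finitely many terms of the form (15). Thus

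$$\mathbb P(\tau^*>5^rT)\le C\exp(-cT^{1-\beta/2})+C\exp(-cT^{\beta/2}/\log T),$$

which gives the tail bound. The remaining claims follow because at most $C(\tau^*)^{1+\beta}$ draws precede $\tau^*$, and $\|f(t)-y^*\|\le C\tau^*/t$. ■

### 5.2 Arbitrary Objective Functions

Regularity is hard to check when $u$ is evaluated by a simulation. By Proposition 2, it can be enforced by storing $\sum_i|\mathcal Y^i|$ random numbers, with no additional evaluations of $u$ per iteration.

**Corollary 12** *Let $u:\mathcal Y\to\mathbb R$ be arbitrary and let $\eta>0$. Draw the numbers $w^i(a)$ independently and uniformly from $[0,\eta]$. Run sampled fictitious play on $u_w$ with nondecreasing sample sizes satisfying (2). With probability 1, play settles on a profile $y^*$ such that*

$$u(a,y^{*,-i})<u(y^*)+\eta\qquad\text{for all }i\text{ and all }a\in\mathcal Y^i.$$

*If distinct values of $u$ differ by at least $\eta$, then $y^*$ is an exact coordinate-wise optimum of (1).*

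**Proof:** By Proposition 2 and Theorem 9, play almost surely settles on a strict equilibrium $y^*$ of $u_w$. For $a\ne y^{*i}$, strictness gives

$$u(a,y^{*,-i})-u(y^*)<w^i(y^{*i})-w^i(a)\le\eta.$$

Both claims follow. ■

## 6 Conclusions

Among nondecreasing sample sizes, condition (2) characterizes those for which sampled fictitious play almost surely settles on a pure equilibrium in every regular game with identical payoffs. The samples must grow in order to guide the beliefs toward equilibrium. They must also leave enough noise to break cycles around mixed equilibria, and $t^2\log t$ is the scale at which this can fail.

The equilibrium reached need not be a global optimum. The constants in Theorem 11 depend on the game, and we make no claim that its exponent is best possible or that the running time is polynomial in the size of the game.

## Appendix

### Proof of Proposition 1

We use the following special case of Leslie and Collins (2006, Corollary 5). In a finite potential game, suppose that a sequence in $\Delta$ satisfies

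$$f(t+1)=f(t)+\frac{b(t)+M_{t+1}-f(t)}{t+1}.$$

Suppose also that each $b^i(t)$ is a possibly mixed $\varepsilon_t$-best reply to $f^{-i}(t)$, that $\varepsilon_t\to0$, and that $\sum_tM_t/t$ converges. Then $f(t)$ approaches the set of equilibria.

Take $b(t)=\mathbb E[y(t+1)\mid\mathcal F_t]$ and $M_{t+1}=y(t+1)-b(t)$. Each $y^i(t+1)$ is a $2e_t$-best reply, so by (3) we may take $\varepsilon_t=Ck_t^{-1/2}$. The partial sums of $\sum_tM_t/t$ form a martingale bounded in $L^2$, so they converge almost surely. ■

### Proof of Proposition 2

As in Harsanyi (1973), we use Sard's theorem. Fix supports $S^i$, with the associated $W$, $\Pi$ and $g$. An equilibrium of $u_w$ with these supports solves $g(f)=-\Pi w$ in the relative interior of the corresponding face. Its restricted Hessian is $Dg(f)|_W$.

For almost every choice of the coordinates of $w$ on the supports, $-\Pi w$ is a regular value of $g$ on this relative interior. The solutions then have invertible restricted Hessians and are at most countable. This is trivially true when $W=\{0\}$.

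For each solution $f$ and each $a\notin S^i$, the equality $u_w(a,f^{-i})=u_w(f)$ holds for exactly one value of $w^i(a)$. Fubini's theorem and a finite union over supports complete the proof. ■

### Proof of Lemma 3

Put $T_1=2$, $T_{j+1}=T_j'$, $\kappa_j=k_{T_j}$ and $r_j=\kappa_j/(T_j^2\log T_j)$. Call $j$ *short* if $T_{j+1}\le5T_j$. For large short $j$,

$$r_{j+1}\ge\frac{\kappa_{j+1}}{30\kappa_j}\,r_j.\tag{16}$$

For any fixed $a>0$, every sufficiently large $j$ with $r_j\ge a$ is short. It follows that $\liminf r_j=0$. Otherwise all large $j$ would be short, and monotonicity would give $k_t/(t^2\log t)\ge r_j/30$ on $[T_j,T_{j+1}]$, contrary to (2).

Fix $\eta>0$. It suffices to find infinitely many $j$ with $r_j\le\eta$ and $\kappa_{j+1}\le30\kappa_j$. Suppose instead that every large $j$ satisfies $r_j>\eta$ or $\kappa_{j+1}>30\kappa_j$.

By (16), $r_{j+1}\ge\min\{\eta/30,r_j\}$ for large short $j$. If $r_j>\eta$ for some sufficiently large $j$, then by induction all later indices $l$ are short and have $r_l\ge\eta/30$. This is impossible. Hence $\kappa_{j+1}>30\kappa_j$ for all large $j$.

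The numbers $\kappa_j^{-1/4}$ therefore decay geometrically. The recursion

$$\log T_{j+1}\le(1+\kappa_j^{-1/4})\log T_j+\log5$$

gives $\log T_j=O(j)$, so $\kappa_j^{-1/4}\log T_j\to0$ and all large $j$ are short. By (16), $(r_j)$ is then eventually increasing, which contradicts $\liminf r_j=0$. ■

## References

Fudenberg, D., and D. M. Kreps. 1993. Learning mixed equilibria. *Games and Economic Behavior* **5**, 320–367.

Harsanyi, J. C. 1973. Oddness of the number of equilibrium points: a new proof. *International Journal of Game Theory* **2**, 235–250.

Hofbauer, J., and E. Hopkins. 2005. Learning in perturbed asymmetric games. *Games and Economic Behavior* **52**, 133–152.

Hofbauer, J., and W. H. Sandholm. 2002. On the global convergence of stochastic fictitious play. *Econometrica* **70**, 2265–2294.

Jin, C., R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. 2017. How to escape saddle points efficiently. *Proceedings of the 34th International Conference on Machine Learning*, 1724–1732.

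Kaniovski, Y. M., and H. P. Young. 1995. Learning dynamics in games with stochastic perturbations. *Games and Economic Behavior* **11**, 330–363.

Kiatsupaibul, S., G. Pedrielli, C. T. Ryan, R. L. Smith and Z. B. Zabinsky. 2024. Monte Carlo fictitious play for finding pure Nash equilibria in identical interest games. *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2021.0024.

Lambert, T. J., III, M. A. Epelman and R. L. Smith. 2005. A fictitious play approach to large-scale optimization. *Operations Research* **53**, 477–489. Statement numbers refer to the preprint of October 1, 2003.

Leslie, D. S., and E. J. Collins. 2006. Generalised weakened fictitious play. *Games and Economic Behavior* **56**, 285–298.

Marden, J. R., G. Arslan and J. S. Shamma. 2009. Joint strategy fictitious play with inertia for potential games. *IEEE Transactions on Automatic Control* **54**, 208–220.

Monderer, D., and L. S. Shapley. 1996. Fictitious play property for games with identical interests. *Journal of Economic Theory* **68**, 258–265.

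Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* **18**, 698–712.

Swenson, B., S. Kar and J. Xavier. 2017. Single sample fictitious play. *IEEE Transactions on Automatic Control* **62**, 6026–6031.

Swenson, B., R. Murray and S. Kar. 2018. On best-response dynamics in potential games. *SIAM Journal on Control and Optimization* **56**, 2734–2767.

Swenson, B., R. Murray and S. Kar. 2020. Regular potential games. *Games and Economic Behavior* **124**, 432–453.

Swenson, B., and H. V. Poor. 2019. Smooth fictitious play in $N\times2$ potential games. arXiv:1912.00251.
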